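\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ins}[1]{\textsf{#1}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}

\title{Synchronous Majority-based Preference Diffusion\\ Can Take Time Exponential in the Number of Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In synchronous preference diffusion, every node of an undirected graph ranks $\alpha$ alternatives. In each round, every node draws a random pair of alternatives and swaps them if they are adjacent in its ranking and most of its neighbors order them the other way. The asynchronous version stabilizes in polynomial time, and Zehmakan asked how long the synchronous version takes.

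We answer this for every fixed $\alpha\ge 3$, up to a constant factor in the exponent. On $n$-node graphs of maximum degree at most $\Delta$, where $\Delta<n$ is at least a constant depending on $\alpha$, the worst-case expected convergence time is $2^{\Theta(n\Delta)}$. With three alternatives and no degree restriction it is therefore $2^{\Theta(n^2)}$, although there are only $6^n$ profiles. The lower bound holds with high probability from a suitable initial profile, and in expectation from a uniformly random one. Majority dynamics with two alternatives and a fixed activation probability in $(0,1)$ is never this slow.
\end{abstract}

\section{Introduction}
People revise their views by talking to their contacts, and the simplest model of this lets each person side with the local majority. When the subject is an election or a choice among products, a view is a ranking. Taking a majority of rankings is problematic, because pairwise majorities can be cyclic. The Preference Diffusion model~\cite{farnoud,brill} avoids the problem by allowing only swaps of adjacent alternatives, so every individual always holds a linear order.

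A first question about such a process is how long it runs. On an undirected graph, the standard tool is to count disagreements along edges. Zehmakan~\cite{zehmakan} used this potential to obtain a polynomial bound when nodes update one at a time. He also showed that the process stabilizes when all nodes update together, and left its convergence time as an open problem.

Simultaneous updates can raise the potential, since two neighbors may each adopt the other's view. This is known to sustain an oscillation for $2^{\Omega(n)}$ rounds~\cite{penna}. One might expect that to be the worst case. Each possible outcome of a round has probability $2^{-O(n)}$, and a few lucky rounds stop the oscillation. We show that rankings allow far slower convergence. A network can store the disagreement created by simultaneous updates and spend it on restarting itself, so that stopping it takes a long run of very unlikely events.

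\subsection{Preliminaries}
\textbf{Graph Definitions.} Throughout, $G=(V,E)$ is a simple, unweighted, undirected graph with $n$ nodes and $m$ edges. The set of neighbors of $v$ is $\Gamma(v)$.

\textbf{Preference Diffusion Model.} There are $\alpha\ge3$ alternatives, and we write
\[
r:=\binom{\alpha}{2},\qquad p:=1/r .
\]
A \emph{profile} gives each node a strict linear order of the alternatives. A swap of two alternatives is \emph{available} at $v$ if they are adjacent in the order of $v$ and more than half of $\Gamma(v)$ order them the other way. In a round of the Synchronous Preference Diffusion (SPD) model~\cite{zehmakan}, every node independently draws one of the $r$ pairs uniformly at random. It swaps the pair if that swap was available at the start of the round.

\textbf{Convergence Time.} A profile is \emph{fixed} if no swap is available. A round is \emph{effective} if it changes the profile. The \emph{convergence time} $T$ is the number of rounds until the profile is fixed.

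\textbf{Potential.} As in~\cite{zehmakan}, $\Phi(\mathcal P)$ is the sum, over all edges, of the number of pairs of alternatives on which the two endpoints disagree in the profile $\mathcal P$. Thus $0\le\Phi\le mr$.

\textbf{Chernoff Bound.} A sum $X$ of independent Bernoulli variables with $\mathbb E[X]=\mu$ satisfies $\mathbb P[X\le\mu/2]\le e^{-\mu/8}$, cf.~\cite{dubhashi}.

\textbf{Assumptions.} In asymptotic notation $\alpha$ is fixed, and hidden constants may depend on it. We abbreviate ``almost surely'' to a.s.

\subsection{Our Contribution}
We determine the worst-case convergence time of the SPD model up to a constant factor in the exponent. For every $\alpha\ge 3$ there is a constant $\Delta_0$ such that, whenever $n>\Delta\ge\Delta_0$, the maximum of $\mathbb E[T]$ over $n$-node graphs of maximum degree at most $\Delta$ and over initial profiles is
\[
2^{\Theta(n\Delta)}
\]
(Corollary~\ref{cor:main}). This gives $2^{\Theta(n^2)}$ on general graphs and $2^{\Theta(n)}$ for every sufficiently large constant degree bound.

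The upper bound, $\mathbb E[T]\le 2^{O(m)}$, holds for every graph (Theorem~\ref{thm:upper}). So the range of the potential, which bounds the number of swaps in the asynchronous model, bounds the logarithm of the expected time in the synchronous one.

Our main result is the matching lower bound (Theorem~\ref{thm:lower}). It uses only three of the alternatives and rests on the fact that one swap can block another: a node with order $a\succ b\succ c$ cannot swap $a$ and $c$. From this we build networks that execute a program correctly, however their nodes are delayed. The program repeatedly tries to make two large adjacent sets of nodes swap a pair in opposite ways in the same round. A success creates enough disagreement to restore used copies of the program.

Both conditions are needed. If the maximum degree is below $r$, the expected time is polynomial. If only one pair of alternatives is in dispute, it is at most $2^{O(n\log n)}$ on every graph. We give the short arguments in Section~\ref{sec:time}.

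\subsection{Related Work}
Diffusion of rankings through adjacent swaps was introduced for complete graphs in~\cite{farnoud} and for directed graphs in~\cite{brill}. Botan et al.~\cite{botan} studied related processes with more general constraints on opinions. We use the undirected, randomized formulation of~\cite{zehmakan}.

\textit{When is convergence fast?} With two alternatives and fully synchronous updates, majority dynamics reaches a cycle of length at most two~\cite{goles} within $O(n^2)$ rounds~\cite{poljak}. A construction in~\cite{frischknecht} comes within a polylogarithmic factor of this. Asynchronous preference diffusion on a connected graph ends within $nm\alpha^4$ rounds with high probability~\cite{zehmakan}. Penna and Viennot~\cite{penna} let every node be active independently with some probability. For two alternatives, they proved polynomial convergence when this probability is slightly below the inverse of the maximum degree.

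\textit{When is it slow?} The closest earlier result is Theorem~5 of~\cite{penna}. For a constant activation probability, majority dynamics on a complete bipartite graph can take $2^{\Omega(n)}$ rounds. This carries over to the SPD model if the initial orders differ in a single adjacent pair. In the other direction, the convergence argument in~\cite{zehmakan} yields $2^{O(nm)}$. We know of no better earlier bounds. Exponential times also arise when ties are broken at random~\cite{random}.

\textit{Can such networks compute?} Logic gadgets for majority dynamics appear in~\cite{frischknecht} and, for directed graphs, in~\cite{chistikov}. For weighted minority processes, Papp and Wattenhofer~\cite{papp} use fixed nodes to set thresholds and chains of gadgets to enforce an order of execution. They reset these gadgets with conflicts drawn from elsewhere in the graph. We use analogues of all three ideas. Their potential only decreases, whereas our network has to replenish its own.

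\section{Upper Bound on the Convergence Time}
We prove Theorem~\ref{thm:upper} by showing that each unit of potential can be removed at the price of a constant factor in probability. Fix a reference order. A swap is \emph{upward} if it brings its pair into agreement with the reference order, and \emph{downward} otherwise.

\begin{lemma}\label{lem:upward}
If exactly $s$ nodes swap in a round and all these swaps are upward, then $\Phi$ decreases by at least $s$.
\end{lemma}
\begin{proof}
Fix a pair of alternatives and let $S$ be the set of nodes that swap it. These nodes agree on the pair both before and after the round. Every edge leaving $S$ changes from agreement to disagreement or the reverse. Each node of $S$ had more disagreeing than agreeing neighbors, and its disagreeing neighbors lay outside $S$. So the contribution of this pair to $\Phi$ drops by at least $|S|$. Now sum over the pairs.
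\end{proof}

\begin{theorem}\label{thm:upper}
In the SPD model with $\alpha\ge3$, on any graph and from any initial profile, $\mathbb E[T]\le mr^2\,27^{mr}$.
\end{theorem}
\begin{proof}
Let $h(\mathcal P)$ be the probability of reaching a fixed profile from $\mathcal P$ within $\Phi(\mathcal P)$ effective rounds. We prove $h(\mathcal P)\ge 27^{-\Phi(\mathcal P)}$ by induction on $\Phi(\mathcal P)$. This is trivial for fixed profiles, which include those of potential zero.

Suppose $\mathcal P$ is not fixed, and let $z_v$ be the probability that $v$ does not swap in the next round. At most $\alpha-1$ swaps are available at $v$, so $z_v\ge1-2/\alpha\ge1/3$. Let $x_vz_v$ and $y_vz_v$ be the probabilities that $v$ swaps upward and downward, respectively. Then $x_v+y_v\le2$. Reversing the reference order if necessary, we may assume $\sum_v x_v\ge\sum_v y_v$. By convexity and $e^4<55$, we have $e^{2x}\le1+27x$ on $[0,2]$. Therefore
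\begin{equation}\label{eq:prod}
\prod_v(1+x_v+y_v)\le \exp\Big(2\sum_v x_v\Big)\le\prod_v(1+27x_v).
\end{equation}
Condition on the round being effective. For $S\neq\emptyset$, the probability that exactly the nodes of $S$ swap, all upward, is $\prod_{v\in S}x_v$ divided by $\prod_v(1+x_v+y_v)-1$. Lemma~\ref{lem:upward}, the induction hypothesis and~\eqref{eq:prod} give
\[
h(\mathcal P)\ge\frac{\sum_{S\ne\emptyset}27^{|S|-\Phi(\mathcal P)}\prod_{v\in S}x_v}{\prod_v(1+x_v+y_v)-1}
=27^{-\Phi(\mathcal P)}\,\frac{\prod_v(1+27x_v)-1}{\prod_v(1+x_v+y_v)-1}\ge27^{-\Phi(\mathcal P)}.
\]
Thus, from any profile, the process ends within $mr$ effective rounds with probability at least $27^{-mr}$. The expected number of effective rounds is then at most $mr\,27^{mr}$. Before convergence, every round is effective with probability at least $1/r$, and the bound follows.
\end{proof}

\section{Lower Bound on the Convergence Time}
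This section proves Theorem~\ref{thm:lower}. Section~\ref{sec:switch} replaces rankings by binary switches that can block one another. Section~\ref{sec:controller} builds a \emph{controller}, which resembles a line of dominoes and executes a program as it falls. Section~\ref{sec:generator} builds a \emph{generator}, in which a controller can attempt to create $\Omega(\Delta^2)$ disagreements at once. An attempt fails with probability $e^{-\Omega(\Delta)}$, and a controller has room for $\Theta(\Delta)$ attempts. Charged generators can stand up the dominoes of other controllers.

A controller and its generators form a \emph{module} of $O(\Delta)$ nodes, which fails with probability $e^{-\Omega(\Delta^2)}$. Section~\ref{sec:module} arranges $\Theta(n/\Delta)$ modules so that control moves one step deeper after a failure and one step back after a success. The process cannot stop before this biased walk reaches the far end.

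\subsection{Switch Networks}\label{sec:switch}
In a \emph{switch network}, each node carries either a single switch or a \emph{pair}, consisting of a first and a second switch. A switch $s$ is on or off. It has an integer \emph{bias} $b(s)$ and a \emph{direction} in $\mathbb Z_6$, and its \emph{layer} is its direction modulo $3$. The two directions in a pair differ by $\pm1$. A pair is never allowed to have its first switch off and its second on.

Switches of two different nodes may be \emph{linked} only if they have the same layer and the two nodes have no other layer in common. The link is \emph{positive} if their directions are equal and \emph{negative} if they differ by $3$. We accordingly speak of positive and negative neighbors. The \emph{field} of $s$ is
\[
F(s):=b(s)+\#\{\text{positive neighbors that are on}\}-\#\{\text{negative neighbors that are on}\}.
\]
The switch \emph{wants} to be on if $F(s)\ge1$, and off otherwise.

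In each round, every node independently selects at most one of its switches, each with probability $p$. A selected switch takes the state it wanted at the start of the round, unless this would put a pair in the forbidden state. So a first switch that is off keeps the second off, and a second switch that is on keeps the first on. A switch that keeps wanting to change, and is not blocked, a.s.\ changes eventually.

The six orders of three alternatives form a hexagon under adjacent swaps. A single switch is an edge of this hexagon, and a pair is a path of two edges. This gives the following lemma, proved in Appendix~\ref{app:embed}.

\begin{lemma}\label{lem:embed}
Let $\alpha\ge3$ and $d\ge1$ be integers. Consider a switch network with $\nu$ nodes, at most $d$ links per node, and biases of absolute value at most $d$. For every initial configuration and every $n\ge67(\nu+d)$, there is a connected $n$-node graph of maximum degree at most $26d$, and a profile on it, from which the SPD process simulates the network round by round. The orders in this profile differ only in their top three positions.
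\end{lemma}

The \emph{type} of a switch is its direction, together with the direction of its partner if it has one. There are $18$ types. A \emph{register} is a set $Z$ of switches of one type, possibly a single switch. We write $|Z|$ for the number of switches in $Z$ that are \emph{on}. We say that $Z$ is on, or off, if all its switches are.

The construction has integer parameters $\tau\ge6$ and $N:=2r^6\tau$, chosen in Section~\ref{sec:module}. Every register we use has at most $N$ switches.

\subsection{Controllers}\label{sec:controller}
A \emph{program} is a finite acyclic flow chart. Its vertices are called \emph{places}, and each arc carries one of the instructions below. An \ins{enter} arc has a head but no tail.

The \emph{controller} of a program has a node with a single switch for each place, and a node with a pair for each arc. The first switch of an arc is its \emph{gate} and the second is its \emph{driver}. The gate is linked positively to the tail, and the driver positively to the head. The instruction adds the following links.
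\begin{center}
\begin{tabular}{ll}
\hline
Instruction & Links\\
\hline
\ins{enter}, \ins{skip} & none\\
\ins{raise} $Z$ & positive, from the driver to every switch of $Z$\\
\ins{lower} $Z$ & negative, from the driver to every switch of $Z$\\
\ins{await} $Z$ on & positive, from the gate to every switch of $Z$\\
\ins{await} $Z$ off & negative, from the gate to every switch of $Z$\\
\hline
\end{tabular}
\end{center}

\textbf{Directions.} For an instruction on a register $Z$, the sign of the links fixes the direction of the linked switch. Its partner has two possible directions, in different layers, and at least one of them makes the links permissible. The \ins{enter} and \ins{skip} arcs get directions of the form $(j,j+1)$. We insert at most five skips before and after each instruction, and none before \ins{enter}, so that every original place can have direction $0$. Places are single switches, so their links are permissible. The inserted skips are left implicit from now on.

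\textbf{Biases.} A place has bias $0$ and a driver has bias $2N$. The bias of a gate is $1$ minus its number of positive neighbors in the final network. Hence a gate wants to be on exactly when all its positive neighbors are on and all its negative neighbors are off.

\textbf{Execution.} An arc \emph{fires} when its driver turns on. The gate of an \ins{enter} arc is an \emph{entry gate}. A controller will also have \emph{foreign} links, which are those not created by its own program. Positive foreign links will meet it only at drivers and entry gates. The controller is \emph{undisturbed} during a period if
\begin{itemize}
\item all foreign negative neighbors of its switches, except those of entry gates, are off, and
\item all entry gates but one fixed gate are off and want to be off.
\end{itemize}

In an undisturbed controller, every driver has field at least $N$. So an arc that has fired keeps both its switches on. A place wants to be on exactly when an incoming driver or an outgoing gate is on. A gate with a tail wants to be on exactly when its tail is on, its awaited register (if any) is in the awaited state, and no arc that lowers this gate has fired.

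It follows that a controller that starts with all switches off executes its instructions in program order. Each arc fires at least three rounds after the preceding one, since the place, the gate and the driver turn on in succession. A \ins{skip}, \ins{raise} or \ins{lower} that is reached fires a.s., as we never lower its gate. An \ins{await} can fire only if its register has been in the awaited state since it was reached. It fires a.s.\ if the register eventually stays in that state and the gate has not been lowered.

\subsection{Generators}\label{sec:generator}
A generator has $N$ \emph{cells}, each consisting of the following six nodes.
\begin{center}
\begin{tabular}{lcccccc}
\hline
Switches & $(W_1,W_2)$ & $(W_3,W_4)$ & $(B,B')$ & $U_2$ & $(U_3,U_4)$ & $(A,A')$\\
Directions & $(1,2)$ & $(2,3)$ & $(3,4)$ & $1$ & $(1,0)$ & $(0,5)$\\
\hline
\end{tabular}
\end{center}
A cell has the positive links $W_2W_3$, $W_4B$, $W_1U_2$, $U_2U_3$ and $U_4A$. It thus contains two chains of equal length,
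\begin{equation}\label{eq:chains}
W_1,\ W_2,\ W_3,\ W_4,\ B,\ B'\qquad\text{and}\qquad W_1,\ U_2,\ U_3,\ U_4,\ A,\ A',
\end{equation}
in which consecutive switches are either positively linked or form a pair. The chains start at the same switch, but $A$ and $B$ have opposite directions.

We use each name also for the register formed by its $N$ copies. The rest of the generator is as follows.
\begin{itemize}
\item Every switch of $A$ is linked negatively to every switch of $B$.
\item There are $\tau$ pairs $(Q,R)$ with directions $(1,0)$. Every switch of $R$ is linked positively to every switch of $A$. The bias of $Q$ is $0$ and the bias of $R$ is $-1$.
\item For each $Z\in\{A,B\}$, there is a register $D_Z$ of $N$ single switches, and there are two single switches $\hi_Z$ and $\lo_Z$, called \emph{sensors}. The sensor $\hi_Z$ has bias $1-\tau$ and is linked positively to all of $Z'$. The sensor $\lo_Z$ has bias $\tau-N$ and is linked negatively to all of $Z$ and positively to all of $D_Z$. These signs determine the directions.
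\end{itemize}
The eleven cell registers, $D_A$ and $D_B$ are the \emph{working registers}, and they have bias $-2$. Each link above joins nodes with exactly one common layer.

Applying a map $j\mapsto\pm j+i$ to all directions gives $12$ \emph{orientations} of the generator. In them, $(Q,R)$ takes all $12$ possible pairs of directions. So for any switch $s$, there is an orientation in which $R$ may be linked negatively to $s$.

\textbf{Levels.} Outside the generator, the working registers and sensors are linked only to the controller that operates it. The \emph{level} of such a register is its bias plus the current contribution of the controller to its field. In the program below, every \ins{await} is followed by the \ins{raise} or \ins{lower} that cancels its effect on the level. To \emph{set} a level means to raise or lower the register the required number of times, which is at most three.

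\textbf{Attempts.} An \emph{attempt} on a generator is the following piece of program.
\begin{enumerate}
\item[(a)] \emph{Clear.} Set all working registers to level $-2$. Await each of them off, and then await each sensor off.
\item[(b)] \emph{Arm.} Set $W_1,W_3,U_2,U_3,A,B$ to level $0$. Set the second switches $W_2,W_4,U_4,A',B'$ to level $1$.
\item[(c)] \emph{Trigger.} Raise $W_1$, then skip.
\item[(d)] \emph{Freeze.} Set $A$ and $B$ to level $-2$. Then set $D_A$ and $D_B$ to level $1$.
\item[(e)] \emph{Test.} Test $A$ and, if it is high, test $B$. The attempt \emph{succeeds} if both are high and \emph{fails} otherwise.
\end{enumerate}
A test of $Z$ is a place with two outgoing branches. The high branch awaits $\hi_Z$ on, and the low branch awaits $\lo_Z$ on. Each branch then lowers the gate of the other branch's \ins{await}. All paths through an attempt end with the same levels, so attempts can be concatenated.

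\begin{lemma}\label{lem:attempt}
Suppose that the controller is undisturbed and $Q$ is off throughout an attempt. Whatever the state of the rest of the generator at the start, the attempt a.s.\ finishes, and at each test the gate of only one \ins{await} turns on. If the attempt succeeds, then $|A'|,|B'|\ge\tau$. Conditionally on the past, it fails with probability at most $e^{-\tau/8}$.
\end{lemma}
\begin{proof}
Since $Q$ is off, so is $R$. Apart from $R$, a working switch has at most two positive neighbors in the generator, so it wants to be off at any level at most $-2$. In Clear, the working registers therefore turn off and stay off. After that, the sensors have negative fields and do the same. Nothing turns on during Arm, because first and single switches have field at most $0$ and second switches are blocked.

Let $t$ be the round in which the \ins{raise} of Trigger fires. Because of the skip, no level changes again before the end of round $t+6$. The low sensors stay off while $D_A$ and $D_B$ are off. A cell switch other than $W_1$ can turn on only if a positive neighbor in its cell, or its first switch, is on. By induction, the $i$-th switch of a chain in~\eqref{eq:chains} cannot turn on before round $t+i$. In particular, $A$ and $B$ are off at the start of round $t+5$.

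Fix a cell and one of its chains. With probability $p^6$, the $i$-th switch of the chain is selected in round $t+i$ for all $i=1,\dots,6$. In that case each of them turns on when selected. This includes the fifth, since its negative neighbors in the generator are still off when round $t+5$ starts. These selection events are independent for different cells, and $p^6N=2\tau$. By the Chernoff bound,
\begin{equation}\label{eq:lucky}
|A'|\ge\tau\ \text{ and }\ |B'|\ge\tau\quad\text{after round }t+6,
\end{equation}
except with probability at most $2e^{-\tau/4}\le e^{-\tau/8}$.

We now show that the tests work whether or not~\eqref{eq:lucky} holds. Let $Z\in\{A,B\}$. After Arm, $Z'$ wants to be on, so $|Z'|$ never decreases. Once Freeze has set $Z$ to level $-2$, it wants to be off, so $|Z|$ never increases. We always have $|Z'|\le|Z|$, and a pair with only its first switch on a.s.\ leaves that state. So, if the levels were kept forever, $|Z|$ and $|Z'|$ would reach a common value.

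The register $D_Z$ stays off until its level is $1$, which happens after $Z$ is frozen. From then on, $|D_Z|$ increases to $N$. Until their awaiting gates turn on, the sensors have fields
\[
F(\hi_Z)=1-\tau+|Z'|,\qquad F(\lo_Z)=\tau-|Z|-(N-|D_Z|).
\]
Thus $\hi_Z$ can turn on only if $|Z'|\ge\tau$ at some time after Clear. Likewise, $\lo_Z$ can turn on only if $|Z|<\tau$ at some time after $Z$ is frozen. By monotonicity these events exclude each other. If the test of $Z$ is reached, the common limit shows that one of the sensors a.s.\ turns on. Its field then stays positive, and the awaiting gate only adds to it. Its branch is taken, while the other sensor stays off until the other gate has been lowered. Finally, two high outcomes imply $|A'|,|B'|\ge\tau$, and~\eqref{eq:lucky} rules out a low outcome.
\end{proof}

\subsection{Modules}\label{sec:module}
Let $L\ge2$ and $q\ge1$ be integers, and put $K:=8r^6$. The network consists of modules $M_{j,k}$ with \emph{lane} $j\in\mathbb Z_3$ and \emph{depth} $k\in\{1,\dots,q\}$. A module has one controller and $12K$ generators, $K$ of each orientation. Ignoring depths outside $\{1,\dots,q\}$, we associate the following modules with $M=M_{j,k}$.
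\begin{itemize}
\item Its \emph{targets} are the modules $M_{j-1,i}$ with $k-2\le i\le k+1$.
\item Its \emph{resetters} are the modules of which it is a target, namely $M_{j+1,i}$ with $k-1\le i\le k+2$.
\item Its \emph{successors} are $M_{j+1,\max(k-1,1)}$, used after a success, and $M_{j,k+1}$, used after a failure. We call $M$ a \emph{predecessor} of these. Every module has one or two predecessors.
\end{itemize}
For each controller switch $s$ of each target of $M$, choose an orientation in which $R$ may be linked negatively to $s$. Link $s$ to all $K\tau=4N$ switches $R$ in the generators of $M$ with that orientation.

\textbf{Handovers.} Let $Y$ be a successor of $M$. The program of $Y$ reserves an \ins{enter} arc for $M$, with gate $g$ and driver $h$. The \emph{handover} to $Y$ is the following part of the program of $M$:
\[
\ins{raise}\ g;\qquad \ins{await}\ h\text{ on};\qquad \ins{lower}\ g .
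\]
In $Y$, the \ins{enter} arc is followed by an instruction that awaits the driver of this last \ins{lower} being on. These two instructions of $Y$ form an \emph{entrance}. All entrances of $Y$ end at a common place called \emph{begin}.

The \emph{outputs} of $M$ are the registers $Q$ of its generators and the entry gates that it raises.

\textbf{Program.} From its place \emph{begin}, the module $M$ proceeds as follows.
\begin{enumerate}
\item \emph{Charge.} For each generator in turn, make up to $L$ attempts, moving on at the first success. If all $L$ attempts on a generator fail, then $M$ \emph{fails} and goes straight to the handover to $M_{j,k+1}$. For $k=q$, it goes to a dead end instead.
\item \emph{Hold.} Lower every output of every target.
\item \emph{Reset.} For each generator, raise $Q$ and await $R$ on. Then, for each target and each type, await off the register of all controller switches of that target with that type.
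\item \emph{Release.} For each generator, set $A'$ to level $-2$, lower $Q$, and await $Q$ off.
\item Hand over to $M_{j+1,\max(k-1,1)}$.
\end{enumerate}
All loops are unrolled, and awaits outside attempts are not cancelled. No two arcs act on each other, so no link is created twice.

\textbf{Parameters.} An attempt has a bounded number of instructions, independent of all parameters. So there is an absolute integer constant $C_0\ge2$ such that each controller has at most $\Lambda:=C_0KL$ switches. We now fix
\[
\tau:=4\Lambda+2,\qquad N:=2r^6\tau .
\]

\textbf{Idle Modules.} A module is \emph{fresh} if its controller switches and its registers $Q$ are all off. It is \emph{spent} if its registers $Q$ are off and there is a path $\pi$, from an \ins{enter} arc to the end of a handover, such that
\begin{itemize}
\item the drivers of all non-skip arcs of $\pi$ are on, and
\item every controller switch that is on belongs to $\pi$ or to a path of skips starting on $\pi$.
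\end{itemize}
A module is \emph{idle} if it is fresh or spent. We assume nothing about its working registers and sensors.

Each output switch has bias $0$, and its only positive neighbor is the driver that raises it. This gives a fact we use repeatedly:
\begin{equation}\label{eq:output}
\text{an output wants to be off if its raising driver is off or a driver lowering it is on.}
\end{equation}

\begin{lemma}\label{lem:idle}
All outputs of an idle module $X$ want to be off. Suppose also that the entry gates of $X$ want to be off. If $X$ is fresh, it is fresh after the next round. If $X$ is spent and the registers $R$ of its resetters are off, it is spent after the next round.
\end{lemma}
\begin{proof}
A path $\pi$ as above that raises an output also lowers it. The first claim thus follows from~\eqref{eq:output}, and the registers $Q$ of $X$ stay off.

If $X$ is spent, let $S$ be the set of switches on $\pi$ and on the paths of skips starting on $\pi$. If $X$ is fresh, let $S=\emptyset$. We check that no controller switch outside $S$ turns on. A driver outside $S$ is blocked by its gate. A place outside $S$ has all its positive neighbors outside $S$, so its field is at most $0$. A gate outside $S$ is an entry gate, or has its tail off, or belongs to the \ins{await} of a branch that $\pi$ does not take. In the last case it is lowered by a driver on $\pi$. In all three cases it wants to be off.

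It remains to see that the drivers on $\pi$ stay on. Apart from switches $R$, a driver has at most $N+4$ negative neighbors: the register of its instruction and one gate in each resetter. So its field is at least $2N-(N+4)>0$.
\end{proof}

A configuration is a \emph{checkpoint at} $M_{j,k}$ if the following conditions hold.
\begin{enumerate}
\item[(C1)] The registers $Q$ of $M_{j,k}$ are off. Its controller switches that are on are exactly those of one entrance, including the place \emph{begin}.
\item[(C2)] Every other module is idle.
\item[(C3)] The modules $M_{j,i}$ with $i\ge k+1$, the modules $M_{j+1,i}$ with $i\ge k-1$, and the modules $M_{j-1,i}$ with $i\ge k+2$ are fresh.
\end{enumerate}

\begin{lemma}\label{lem:run}
From any checkpoint at $M=M_{j,k}$, the module $M$ fails with probability at most $\frac12e^{-L^2}$. If it does not fail, the network a.s.\ reaches a checkpoint at $M_{j+1,\max(k-1,1)}$. If it fails and $k<q$, the network a.s.\ reaches a checkpoint at $M_{j,k+1}$.
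\end{lemma}
\begin{proof}
\emph{The other modules.} We claim that the following holds until $M$ raises an entry gate. The controller of $M$ is undisturbed, and all registers $Q$ outside $M$ are off. Every other module keeps its status, fresh or spent, except that the targets of $M$ may change between the end of Hold and the end of Reset. At the end of Reset they are fresh.

We use induction on the rounds, and verify the last assertion under Reset below. The outputs of idle modules want to be off by Lemma~\ref{lem:idle}. After Hold, so do those of the targets, by~\eqref{eq:output}. Hence every entry gate in the network wants to be off, and all registers $Q$ and $R$ outside $M$ stay off. The registers $R$ of $M$ are off until Reset, and $M$ is a resetter only of its targets. Lemma~\ref{lem:idle} therefore preserves every status as claimed. The resetters of $M$ are fresh by (C3). They contain all foreign negative neighbors of the controller of $M$, other than neighbors of entry gates, so it remains undisturbed.

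\emph{Charge.} The registers $Q$ of $M$ have not been raised, so Lemma~\ref{lem:attempt} applies to every attempt. Since $\tau\ge8KL$ and $K\ge 8\cdot3^6$, the probability that $M$ fails is at most
\[
12K\,e^{-\tau L/8}\le12K\,e^{-KL^2}\le\tfrac12e^{-L^2}.
\]
Suppose it does not fail. Then every generator has $|A|\ge|A'|\ge\tau$ until Release lowers its register $A'$. It also has $|B|\ge|B'|\ge\tau$ for the rest of the program.

\emph{Reset.} Once raised, $Q$ has field $1$ and turns on. A switch of $R$ has at most $4\Lambda$ negative neighbors, so its field is at least $-1+\tau-4\Lambda=1$. All registers $R$ of $M$ therefore turn on and stay on throughout Reset.

Without these switches, a gate of a target has field at most $1$. A place has field at most $\Lambda$. A driver has field at most $3N+2$, since its positive neighbors are its head, at most one register, and at most one foreign gate. All three bounds are at most $4N$. Once the registers $R$ are on, each of these switches has $4N$ further negative neighbors on, so it wants to be off. The controllers of the targets thus turn off and stay off. The awaits of Reset fire, and at its end the targets are fresh.

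\emph{Release.} At level $-2$, the register $A'$ wants to be off. A switch of $A$ has field at most $-2+1+|R|-|B|\le-1$, because $|R|\le\tau\le|B|$. So $A$ turns off and stays off. The only other positive neighbor of $R$ is the gate that awaited it, so the field of $R$ is then at most $0$, and $R$ turns off. The register $Q$ has been lowered, so it turns off too and stays off. Hence Release finishes.

\emph{Condition (C3).} Let $Y$ be the successor to which $M$ hands over. After a failure, $Y=M_{j,k+1}$. Condition (C3) for $M$ then shows that $Y$ is fresh and that (C3) holds for $Y$.

After a success, $Y=M_{j+1,k'}$ with $k'\ge k-1$. By (C3) for $M$, lane $j+1$ is fresh at all depths at least $k'$, and lane $j$ is fresh at all depths at least $k'+2$. Reset has made lane $j-1$ fresh at depths $k-2,\dots,k+1$, and it was already fresh at greater depths. So it is fresh at all depths at least $k'-1$. Again $Y$ is fresh and (C3) holds for $Y$. In both cases, the resetters of $Y$ are fresh.

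\emph{Handover.} When $M$ raises the entry gate $g$ of $Y$, no negative neighbor of $g$ is on. Indeed, these neighbors are the driver of the final \ins{lower} of $M$ and switches in the resetters of $M$ and $Y$. So the \ins{enter} arc fires, the await of $M$ fires, and $M$ lowers $g$. Now $M$ is spent. Only then can $Y$ complete its entrance and turn on \emph{begin}.

Both controllers are undisturbed during this exchange. The module $Y$ may be a resetter of $M$, but its entrance instructions create no negative link to $M$. Since $Y$ raises no output, the other modules keep their status by the same induction as before. When \emph{begin} turns on, we have a checkpoint at $Y$.
\end{proof}

\subsection{Convergence Time}\label{sec:time}

\begin{theorem}\label{thm:lower}
For every $\alpha\ge3$, there are constants $c>0$ and $\Delta_0$ with the following property. For all integers $n>\Delta\ge\Delta_0$, there is a connected $n$-node graph of maximum degree at most $\Delta$, and an initial profile, for which the SPD model satisfies
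\[
\mathbb P\big[T\ge e^{cn\Delta}\big]\ge1-e^{-cn\Delta}.
\]
\end{theorem}
\begin{proof}
In the network of Section~\ref{sec:module}, turn on one entrance of $M_{0,1}$, including \emph{begin}, and turn off every other switch. This is a checkpoint at depth $k_0=1$. Let $k_1,k_2,\dots$ be the depths of the subsequent checkpoints given by Lemma~\ref{lem:run}. After a failure at depth $q$, define all further terms to be $q+1$.

Put $\lambda:=e^{L^2}\ge2$ and $X_i:=\lambda^{k_i-1}$. If $k_i\le q$, then Lemma~\ref{lem:run} bounds the expectation of $X_{i+1}$, given the history up to checkpoint $i$, by
\[
\frac1{2\lambda}\cdot\lambda X_i+\max\Big(\frac{X_i}{\lambda},1\Big)\le X_i+1 .
\]
If $k_i=q+1$, then $X_{i+1}=X_i$. Hence $\mathbb E[X_t]\le1+t$, and Markov's inequality gives $\mathbb P[k_t=q+1]\le(1+t)e^{-qL^2}$.

Consecutive checkpoints are different configurations. So if $k_t\le q$, the configuration changes in at least $t$ rounds, and an SPD process that simulates the network has $T\ge t$. Taking $t=\lceil e^{qL^2/3}\rceil$ and using $L\ge2$, we obtain
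\begin{equation}\label{eq:final}
\mathbb P\big[T<e^{qL^2/3}\big]\le3e^{-2qL^2/3}\le e^{-qL^2/3}.
\end{equation}

It remains to choose $L$ and $q$. A module has at most $\Lambda+12K(8N+\tau+4)=O(L)$ nodes. Links only join modules whose depths differ by at most $3$, and all biases have absolute value at most $2N$. So there is an integer $C=C(\alpha)$ such that $d:=CL$ bounds the number of links per node and the absolute biases, and the network has $\nu\le qd$ nodes. Let
\[
\Delta_0:=268C,\qquad L:=\Big\lfloor\frac{\Delta}{134C}\Big\rfloor\ge2,\qquad q:=\Big\lfloor\frac{n}{134d}\Big\rfloor .
\]
Then $134d\le\Delta<n$, so $q\ge1$ and $67(\nu+d)\le134qd\le n$. Lemma~\ref{lem:embed} gives a connected $n$-node graph of maximum degree at most $26d\le\Delta$. Finally, $qL^2\ge n\Delta/(268C)^2$, so~\eqref{eq:final} proves the theorem.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\alpha\ge3$, and let $n>\Delta\ge\Delta_0$ for a sufficiently large $\Delta_0=\Delta_0(\alpha)$. The maximum of $\mathbb E[T]$ over $n$-node graphs of maximum degree at most $\Delta$ and over initial profiles is $2^{\Theta(n\Delta)}$. The same is true of the maximum over graphs when the initial profile is uniformly random.
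\end{corollary}
\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:upper} and $m\le n\Delta/2$. A uniformly random profile equals that of Theorem~\ref{thm:lower} with probability $(\alpha!)^{-n}$. So in both cases $\mathbb E[T]\ge(\alpha!)^{-n}(e^{cn\Delta}-1)$ on the graph of that theorem. This is at least $e^{cn\Delta/2}$ when $\Delta_0$ is large enough.
\end{proof}

\textbf{Small Degrees.} The constant $\Delta_0$ has to depend on $\alpha$, as the drift argument of~\cite{penna} shows. Suppose the maximum degree is $\Delta<r$ and $u\ge1$ swaps are available. Each is performed with probability $p$ and would, by itself, lower $\Phi$ by at least $1$. These effects add up, except when two adjacent nodes swap the same pair, which contributes at most $2$ more. There are at most $u\Delta/2$ such coincidences to consider, each of probability $p^2$. The expected change in $\Phi$ is therefore at most $-pu(1-p\Delta)\le-p^2$, which gives $\mathbb E[T]\le mr^3$.

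\textbf{Two Alternatives.} For comparison, let nodes be black or white. Call a node unstable if most of its neighbors have the other color, and let each unstable node change color independently with a fixed probability $p\in(0,1)$. The SPD model reduces to this when the orders differ in only one adjacent pair. Here $\mathbb E[T]\le2^{O(n\log n)}$ on every graph.

To see this, suppose at most $k$ black nodes are unstable. While the number $u$ of unstable white nodes exceeds $k/2$, require that all of them turn black and that no black node changes. Such a round has probability at least $(p(1-p)^2)^u$ and creates no unstable black node. At most $n$ nodes change during this phase, so it takes at most $n$ rounds and has probability $2^{-O(n)}$. Now exchange the colors, replace $k$ by $k/2$, and repeat. Starting from $k=n$, a phase with $k<1$ occurs within $\log_2n+2$ phases, and it ends with no unstable node. Thus every coloring stabilizes within $O(n\log n)$ rounds with probability $2^{-O(n\log n)}$, and the bound follows.

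\section{Future Work}
\textbf{Number of Alternatives.} Our bounds match only for fixed $\alpha$. The exponent in Theorem~\ref{thm:upper} grows like $m\alpha^2$, while the constant $c$ in Theorem~\ref{thm:lower} decreases with $\alpha$. The true dependence is open.

\textbf{Degree Threshold.} Convergence is polynomial for $\Delta<\binom\alpha2$ and can be exponential for $\Delta\ge\Delta_0(\alpha)$. Our $\Delta_0$ is very large, and we do not know where the transition occurs, even for three alternatives.

\textbf{Typical Instances.} The bound for random initial profiles concerns the expectation and comes from rare profiles. Is there a family of graphs on which a random profile needs $2^{\Omega(n^2)}$ rounds with high probability?

\appendix
\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
Every node ranks three alternatives $a,b,c$ on top, followed by the others in one common order. All nodes agree on any pair involving another alternative, so such a pair is never swapped.

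\textbf{Encoding.} Index the orders of $a,b,c$ by $\mathbb Z_6$:
\[
o_0=abc,\quad o_1=bac,\quad o_2=bca,\quad o_3=cba,\quad o_4=cab,\quad o_5=acb .
\]
Adjacent swaps are exactly the moves $o_j\leftrightarrow o_{j+1}$. Let $H_j:=\{o_{j-1},o_j,o_{j+1}\}$. For $j=0,\dots,5$, these are the sets of orders satisfying
\[
a\succ c,\quad b\succ c,\quad b\succ a,\quad c\succ a,\quad c\succ b,\quad a\succ b,
\]
respectively. Thus $H_{j+3}$ is the complement of $H_j$, and each layer corresponds to one pair of alternatives. The pair of layer $j \bmod 3$ is non-adjacent exactly in $o_j$ and $o_{j+3}$.

A switch of direction $j$ is on when the order of its node lies in $H_j$. A single switch uses $o_{j-2}$ for off and $o_{j-1}$ for on. A pair with directions $(j,j+\epsilon)$, where $\epsilon=\pm1$, uses $o_{j-2\epsilon}$, $o_{j-\epsilon}$ and $o_j$ for the states (off, off), (on, off) and (on, on). The orders used by a node agree in every layer in which it has no switch.

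The permitted changes of state are adjacent swaps. Turning the first switch off in $o_j$ would swap a non-adjacent pair. So would turning the second switch on in $o_{j-2\epsilon}=o_{j+\epsilon+3}$. The blocking rule for pairs is therefore the adjacency rule of the SPD model. Also, a node draws the pair of each layer with probability $p$, as required.

\textbf{Thresholds.} Join two nodes by an edge if they carry linked switches. Split the nodes into $\lceil\nu/d\rceil$ groups of size at most $d$. Give each group six new cliques of size $11d$, one holding each order $o_j$, and call their nodes \emph{anchors}. Join each node $v$ to one anchor in each clique of its group, and to one more anchor if its degree would otherwise be even.

Let $\mu_j(v)$ be the number of neighbors of $v$ with order in $H_j$, minus the number with order outside $H_j$. Joining $v$ to one further anchor of order $o_{j-1}$ and one of order $o_{j+1}$ adds $2$ to $\mu_j(v)$ and leaves the other two layers unchanged. Call this an \emph{adjustment}. Using $j+3$ in place of $j$ subtracts $2$.

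Suppose $v$ carries a switch $s$ of direction $j$. A neighbor with a switch in the same layer has that switch linked to $s$, because adjacent nodes share only one layer. It contributes $\pm(2x-1)$ to $\mu_j(v)$, where $x\in\{0,1\}$ is the state of that switch and the sign is that of the link. Every other neighbor contributes a constant. Before adjustments, then,
\[
\mu_j(v)=2\big(F(s)-b(s)\big)+\gamma,
\]
where $\gamma$ is an odd constant with $|\gamma|\le d+1$. At most $3d$ adjustments change $\gamma$ to $2b(s)-1$, giving $\mu_j(v)=2F(s)-1$. A strict majority of $\Gamma(v)$ now supports the state that $s$ wants.

In a layer where $v$ has no switch, the margin has absolute value at most $d+1$. We make $d+1$ adjustments in favor of the opinion of $v$, so that it never swaps this pair.

\textbf{Size.} A node needs at most $2+9d\le11d$ anchors from each clique, and its degree is at most $d+7+18d\le26d$. We have used $\nu+66d\lceil\nu/d\rceil\le n$ nodes. Join consecutive groups by an edge between anchors, and attach the remaining nodes as a path to an anchor, giving them its order. Use different anchors for these edges. The graph is now connected and has $n$ nodes.

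Each anchor has $11d-1$ neighbors in its clique and at most $d+1$ others. So its degree is at most $12d$, and no anchor ever changes. By induction on the rounds, every network node stays among its designated orders and follows the rules of the switch network. \qed

\end{document}
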